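\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hQ}{\hat{Q}}

\title{How many random bits does an entropically secure cipher for Markov chains with unknown statistics need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2022, Ryabko constructed an entropically secure cipher with a logarithmic key for $n$-letter messages generated by an unknown stationary ergodic Markov chain of known memory $m$ over $q$ letters. Its padding takes up to about $n\log q$ private random bits, which is the key length of the one-time pad. We ask how many of these bits are necessary.

Let $B_n(\epsilon)$ be the least total number of key bits and random bits, in the worst case, of a cipher with leakage $\epsilon$ for all such chains. It is also the shortest key of a deterministic cipher. Fix $q$ and $m$, and let $\epsilon\to0$, $n\epsilon^2\to\infty$. For $q^m\ge3$ we prove that
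\[
B_n(\epsilon)=n\log\lambda+(1+o(1))\,\frac{\log(n\epsilon^2)}{2\pi\epsilon^2},
\]
where $\lambda<q$ is the growth rate of the number of words in which a given letter never occurs $m$ times in a row. For binary chains of memory two, $\lambda$ is the golden ratio. In the remaining cases (memoryless sources and binary chains of memory one), $B_n(\epsilon)$ has order $\sqrt n/\epsilon$, and we find the constant. These values are attained with keys of $O(\log n)$ bits. For $\epsilon\le1/(30\sqrt n)$, at least $n\log q-1$ bits are needed.
\end{abstract}

\section{Introduction}

Perfect secrecy, in the sense of Shannon \cite{sh}, costs a key as long as the message. Russell and Wang \cite{rw} and Dodis and Smith \cite{ds} obtained much shorter keys under a weaker, but still unconditional, requirement called entropic security. Their ciphers need messages of high min-entropy. Ryabko \cite{r1} removed this assumption for Markov chains with unknown statistics. He compresses the message by a universal code, fills the codeword with random bits up to the maximal codeword length, and encrypts the result. The key has $O(\log n+\log(1/\epsilon))$ bits. The method is developed in \cite{r2} and extended to arbitrary families of sources in \cite{r3}.

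Let us fix the setting. Alice has a message $M\in\Lambda^n$, where $|\Lambda|=q\ge2$. She shares a key $K\in\{0,1\}^k$ with Bob and has private bits $R\in\{0,1\}^r$. Both $K$ and $R$ are uniform, and $M,K,R$ are independent. She sends a binary word $X=E(M,K,R)$, from which Bob, using $K$, always recovers $M$. Eve sees $X$, including its length. We write $\log=\log_2$.

\begin{definition}[\cite{rw,ds,r1,r3}]\label{def}
A cipher is $\epsilon$-entropically secure for a distribution $\mu$ of $M$ if for every adversary $A$ there is a randomised guess $\hat A$, independent of $M$, such that for all $f:\Lambda^n\to\{0,1\}^*$
\[
|\Pr\{A(X)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon .
\]
We call the cipher $\epsilon$-secure if this holds for each stationary ergodic Markov chain $\mu$ over $\Lambda$ with memory at most $m$.
\end{definition}

The cipher of \cite{r1} pads a constant word with $n\log q-O(\log n)$ random bits. In effect, it moves the randomness of the one-time pad from $K$ to $R$. For messages of high min-entropy, in contrast, there are deterministic ciphers with short keys \cite{rw,ds}. It is natural to ask how much of the randomisation is needed for Markov chains. Put
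\[
B_n(\epsilon)=\min\{k+r:\ \text{there is an $\epsilon$-secure cipher with these $k$ and $r$}\}.
\]
Since $R$ can be made a part of the key, $B_n(\epsilon)$ is also the least key length of a deterministic $\epsilon$-secure cipher.

Our results are as follows. Throughout, $q$ and $m$ are fixed. For $m\ge1$ let $\lambda$ be the positive root of
\begin{equation}\label{lam}
\lambda^m=(q-1)(1+\lambda+\dots+\lambda^{m-1}).
\end{equation}
Thus $\lambda=q-1$ for $m=1$, and $\lambda=(1+\sqrt5)/2$ for $q=m=2$.
\begin{itemize}
\item Let $q^m\ge3$. For fixed $0<\epsilon<1/2$ we have $B_n(\epsilon)=n\log\lambda+O(\log n)$. If $\epsilon\to0$ and $n\epsilon^2\to\infty$, then
\begin{equation}\label{main}
B_n(\epsilon)=n\log\lambda+(1+o(1))\,\frac{\log(n\epsilon^2)}{2\pi\epsilon^2}
\end{equation}
(Theorems \ref{up} and \ref{low}).
\item If $\epsilon\le1/(30\sqrt n)$, then $|B_n(\epsilon)-n\log q|\le1$ for all $q,m$ (Theorem \ref{tiny}).
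\item Let $m=0$, or $q=2$ and $m=1$. If $\epsilon\to0$ and $n\epsilon^2\to\infty$, then $B_n(\epsilon)\sim\epsilon^{-1}\sqrt{2nV^*/\pi}$, where $V^*$ is the supremum of the varentropy rate (Theorem \ref{small}).
\end{itemize}
In the first and third items the key can be kept to $O(\log n)$ bits. So a third letter, or a second step of memory, raises the cost of binary first-order chains from sublinear to linear. We do not determine the coefficient of $\log n$ for fixed $\epsilon$, or the asymptotics for $\epsilon=c/\sqrt n$ with $c>1/30$.

The two terms of (\ref{main}) have the following origin. The class has no restriction on mixing. It contains chains which, with probability close to $1/2$ each, emit either the constant word $a^n$ or one of about $\lambda^n$ words without the run $a^m$. The ciphertexts of $a^n$ must therefore serve most of those words. They must also serve words in which the run occurs a few times, and the cipher can get rid of this duty only gradually, over about $1/(2\pi\epsilon^2)$ occurrences. Each occurrence costs about $\log(n\epsilon^2)$ bits.

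We know of no earlier lower bound on the randomisation of these ciphers, but several of our tools have predecessors. Attaching a nearly absorbing state to a chain is used by Han, Jana and Wu \cite{hjw} in lower bounds for prediction. Leakage through the length of compressed data was studied by Kelsey \cite{ke}, and random padding as a remedy by Tezcan and Vaudenay \cite{tv} and Blocki et al.\ \cite{bl}. Oohama and Santoso \cite{os} encrypt memoryless sources, with a key of linear length, using two ciphertext lengths separated by a fixed threshold. Their guarantee is for sources whose entropy is below the threshold. Our main cipher also has two lengths, but it chooses between them at random, in a way that is safe for every chain.

As in \cite{r1,r3}, the guess $\hat A$ may depend on $\mu$, and our ciphers do reveal coarse information about $\mu$. The proof of Theorem \ref{tiny} shows that no saving is possible otherwise.

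\section{Preliminaries}

The letter $C$ denotes constants that depend only on $q$ and $m$. We write $SD$ for statistical (total variation) distance, $|\cdot|$ for the Euclidean norm of a vector, and $\|\xi\|_2=(\Ex|\xi|^2)^{1/2}$.

\subsection{Markov chains and universal coding}

Call the words $s\in\Lambda^m$ \emph{contexts}. A word $e=sb\in\Lambda^{m+1}$ is an \emph{edge} from $s$ to the context $s'$ formed by its last $m$ letters. Let $\cQ$ be the polytope of probability distributions $Q$ on edges such that, at each context $s$, the incoming mass equals the outgoing mass $Q(s)=\sum_bQ(sb)$.

A transition matrix $P$ with $Q(sb)=Q(s)P(b|s)$ defines a stationary chain. We also write $P(e)$ for $P(b|s)$. The distribution $\mu_Q$ of this chain on $\Lambda^n$ and its entropy rate $h(Q)=-\sum_eQ(e)\log P(e)$ depend only on $Q$, and are continuous in $Q$. Every chain in Definition \ref{def} has the form $\mu_Q$. The \emph{positive} $Q$, those without zero entries, are ergodic and dense in $\cQ$. For any transition matrix $P'$,
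\begin{equation}\label{gibbs}
h(Q)\le-\sum_eQ(e)\log P'(e).
\end{equation}

For $x\in\Lambda^n$ let $\hQ_x\in\cQ$ be the vector of frequencies of edges in $x$ read cyclically, and put $\hQ=\hQ_M$. Apart from the $m$ edges that wrap around, $n(\hQ(sb)-P(b|s)\hQ(s))$ is a sum of martingale differences. Hence, under $\mu_Q$,
\begin{equation}\label{mart}
\|\hQ(sb)-P(b|s)\hQ(s)\|_2\le\sqrt{Q(sb)/n}+m/n .
\end{equation}
By compactness this gives a law of large numbers: if the transition matrices converge, as $n\to\infty$, to a matrix with a unique stationary $Q$, then $\hQ\to Q$ in probability.

We also use the martingale central limit theorem \cite[Corollary 3.1]{hh}. If a triangular array of martingale differences satisfies Lindeberg's condition, and the sums of its conditional variances converge in probability to a constant, then the row sums are asymptotically normal with that variance.

We take the following version of Fitingof's code \cite{fi}. A header of fixed length $\ell_0=O(\log n)$ gives $\hQ_x$ and the first $m$ letters of $x$. It is followed by the index of $x$ among the words with this header. Each such word defines a closed path of conditional probability $2^{-nh(\hQ_x)}$ under the matrix of $\hQ_x$, so there are at most $2^{nh(\hQ_x)}$ of them. We obtain a prefix-free code whose lengths satisfy
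\begin{equation}\label{code}
\ell(x)=\lceil nh(\hQ_x)\rceil+\ell_0,\qquad \mu_Q(x)\,2^{\ell(x)}\le n^C\quad\text{for all }Q,\ x\text{ and }n\ge2 .
\end{equation}
The inequality follows from (\ref{gibbs}) for $\hQ_x$, with $P'=(1-1/n)P+1/(nq)$.

\subsection{Chains with a forbidden context}\label{forb}

For $m\ge1$ define the \emph{bottleneck} of $Q$ by
\[
\gamma(Q)=\min_{\emptyset\ne S\subsetneq\Lambda^m}Q\{\text{edges from $S$ to its complement}\}.
\]
In the rest of this subsection $q^m\ge3$. Then $\lambda^2>q$, because $\lambda\ge q-1$ always, and $\lambda\ge(1+\sqrt5)/2$ for $q=2$, $m\ge2$.

Fix a letter $a$ and put $z=a^m$. The graph on the contexts other than $z$ is strongly connected, and its Perron eigenvalue is $\lambda$. Let $v$ be a positive right eigenvector. By Parry's theorem \cite{pa}, the unique stationary process of maximal entropy $\log\lambda$ on this graph is the chain with transition probabilities $v(s')/(\lambda v(s))$. Denote its edge distribution by $\nu_a\in\cQ$.

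Call the edges from other contexts to $z$ \emph{entrances}, and the edges from $z$ to other contexts \emph{exits}. The entrances begin in $S_0=\{ba^{m-1}:b\ne a\}$. Every set $S$ in the definition of $\gamma$, except $\{z\}$ and its complement, has positive outflow under $\nu_a$. So there is $\eta_0>0$ such that
\begin{equation}\label{cut}
\gamma(Q)=Q\{\text{entrances}\}=Q\{\text{exits}\}\qquad\text{if }|Q-\nu_a|\le\eta_0 .
\end{equation}

For $0\le t\le1/2$ define a matrix $P_t$ by changing Parry's chain as follows. At each context of $S_0$, give the entrance probability $t$ and multiply the other probabilities by $1-t$. At $z$, give the loop probability $1/\lambda$ and divide the rest equally among the exits. With $v(z)=1$ we have
\begin{equation}\label{pt}
P_t(e)=\frac{v(s')}{\lambda v(s)}\,\rho_t(e),\qquad
\rho_t(e)\in\begin{cases}[t/C,\,Ct]&\text{for entrances},\\ [1/C,\,C]&\text{for exits},\\ [1-t,\,1]&\text{otherwise}.\end{cases}
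\end{equation}

\begin{lemma}\label{ent}
Let $q^m\ge3$. If $\gamma(Q)=0$, then $h(Q)\le\log\lambda$, with equality only if $Q$ is one of the $\nu_a$. For every $Q$ with $\gamma=\gamma(Q)>0$,
\[
h(Q)\le\log\lambda+\gamma\log(C_0/\gamma),
\]
where $C_0\ge3$ depends only on $q$ and $m$.
\end{lemma}

\begin{proof}
Let $F_w(n)$ be the number of $n$-letter words avoiding $w\in\Lambda^m$. Guibas and Odlyzko \cite{go} proved that
\[
\sum_{n\ge0}F_w(n)y^{-n}=\frac{y\,c_w(y)}{1+(y-q)c_w(y)},
\]
where $c_w(y)$ is the sum of $y^{j-1}$ over those $1\le j\le m$ for which the prefix and the suffix of $w$ of length $j$ coincide. For $w=a^m$ all $j$ occur, and the denominator is the difference of the two sides of (\ref{lam}) at $y$. For any other $w$ the term $j=m-1$ is absent, so the denominator is strictly positive for $y\ge\lambda$. By Pringsheim's theorem, the growth rate of $F_w(n)$ is then less than $\lambda$.

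If $\gamma(Q)=0$, then $Q$ is a mixture of at most two chains on disjoint proper sets of contexts, and $h(Q)$ is the average of their entropies. Each of them avoids a context. So its entropy is at most $\log\lambda$, with equality only if it is some $\nu_a$. Each $\nu_a$ occupies $q^m-1>q^m/2$ contexts, so two of them cannot be disjoint. This proves the first claim.

If $|Q-\nu_a|\le\eta_0$, the second claim follows from (\ref{gibbs}) with $P'=P_\gamma$, together with (\ref{cut}) and (\ref{pt}); the terms $\log v$ cancel by stationarity. Outside these neighbourhoods, the first claim and compactness give $\gamma_0>0$ such that $h(Q)\le\log\lambda$ when $\gamma\le\gamma_0$. For $\gamma>\gamma_0$ it suffices to enlarge $C_0$.
\end{proof}

\subsection{Two properties of entropically secure ciphers}

Fix an $\epsilon$-secure cipher. For a set $\cS$ of ciphertexts put $\alpha(x)=\Pr\{E(x,K,R)\in\cS\}$.

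\begin{lemma}\label{mad}
For every $\cS$ and every $Q\in\cQ$, ergodic or not, there is $p\in[0,1]$ such that $\Ex|\alpha(M)-p|\le\epsilon$ under $\mu_Q$.
\end{lemma}

\begin{proof}
By continuity we may assume that $Q$ is positive. Let $A$ be the indicator of $\cS$, let $p=\Pr\{\hat A=1\}$, and let $f$ be the indicator of $\{\alpha>p\}$. Since $\Pr\{\hat A=0\}\le1-p$, the advantage of $A$ over $\hat A$ in guessing $f(M)$ is at least $\Ex|\alpha(M)-p|$.
\end{proof}

The next lemma bounds the speed at which the distribution of the ciphertext can change with the source. Its proof uses level sets, as in proofs of isoperimetric inequalities.

\begin{lemma}\label{path}
Let $\mu_\theta$, $\theta_0\le\theta\le\theta_1$, be a continuously differentiable family of distributions of the form $\mu_Q$, positive for $\theta>\theta_0$. Let $Z_\theta=\partial_\theta\ln\mu_\theta(M)$, where $M$ obeys $\mu_\theta$. Let $\Delta$ be the statistical distance between the ciphertexts for $\theta_0$ and $\theta_1$, and let $w>0$.

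(a) If $\|Z_\theta\|_2\le w$ for all $\theta>\theta_0$, then $\Delta\le2\epsilon\,(w(\theta_1-\theta_0)+4)$.

(b) Let all the data depend on $n$. Suppose that, for every choice of $\theta=\theta(n)$, the variables $Z_\theta/w$ have bounded second moments and converge in distribution to the standard normal law. Then
\[
\Delta\le(\sqrt{\pi/2}+o(1))\,\epsilon\,(w(\theta_1-\theta_0)+4).
\]
\end{lemma}

\begin{proof}
Write $u^*=\min(u,1-u)$. Suppose that
\begin{equation}\label{iso}
|\partial_\theta\mu_\theta(U)|\le w\,J(\mu_\theta(U))\qquad\text{for all }U\subset\Lambda^n,
\end{equation}
where $u^*/J(u)$ is continuous on $[0,1]$ with values in $[0,2]$. Define
\[
\Psi(y)=\int_0^y\frac{u^*}{J(u)}\,du,\qquad F_\tau=\mu_\theta\{\alpha>\tau\},\qquad \Xi(\theta)=\int_0^1\Psi(F_\tau)\,d\tau .
\]
With $p$ from Lemma \ref{mad},
\[
\int_0^1F_\tau^*\,d\tau\le\int_0^p(1-F_\tau)\,d\tau+\int_p^1F_\tau\,d\tau=\Ex_\theta|\alpha-p|\le\epsilon .
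\]
Thus (\ref{iso}) gives $|\Xi'|\le w\epsilon$. The function $\Psi(y)-y\Psi(1)$ is $2$-Lipschitz and vanishes at $0$ and $1$. So its absolute value is at most $2y^*$, and $|\Xi(\theta)-\Psi(1)\Ex_\theta\alpha|\le2\epsilon$. Since $\Ex_\theta\alpha=\Pr_\theta\{X\in\cS\}$ and $\cS$ is arbitrary,
\[
\Delta\le\epsilon\,(w(\theta_1-\theta_0)+4)/\Psi(1).
\]

It remains to choose $J$. We have $\partial_\theta\mu_\theta(U)=\Ex[Z_\theta1_U]$ and $\Ex Z_\theta=0$. In case (a), the Cauchy--Schwarz inequality allows $J(u)=\sqrt{u(1-u)}$, for which $\Psi(1)=\pi/2-1>1/2$.

In case (b), $Z_\theta/w$ can be coupled with a standard normal $Z$ so that $\Ex|Z_\theta/w-Z|\le\delta_n$, where $0<\delta_n\to0$ does not depend on $\theta$. Let $\Phi$ be the normal distribution function. For an event $U$ of probability $u$ we have $|\Ex[Z1_U]|\le I(u):=\Phi'(\Phi^{-1}(u))$, the extreme case being a half-line. By concavity, $I(u)\ge\sqrt{2/\pi}\,u^*$. So we may take $J=I+\delta_n$, and then $\Psi(1)\to\int_{-\infty}^\infty\Phi(y)^*\,dy=\sqrt{2/\pi}$.
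\end{proof}

\section{The cipher}

\subsection{Padding to a random length}

A \emph{length rule} assigns to each $x\in\Lambda^n$ a distribution $W(\cdot|x)$ on the integers $y$ with $\ell(x)\le y\le n^2$. Alice draws $Y$ from $W(\cdot|M)$ and fills the codeword of $M$ with random bits up to length $Y$. She then adds, modulo 2, the first $Y$ bits of a mask computed from $K$.

The mask is $\delta$-biased: every nontrivial character of $\{0,1\}^{n^2}$ has mean at most $\delta$ in absolute value on it. By \cite{aghp}, such a mask can be generated from $2\log(n^2/\delta)+O(1)$ key bits. The following lemma is the argument of \cite{rw,ds,r1}, carried out for each length separately.

\begin{lemma}\label{rule}
Every length rule gives a cipher with
\[
k\le C\log n,\qquad r\le\max\{y-\ell(x):W(y|x)>0\}+C\log n ,
\]
which is $\epsilon$-secure provided that, for every positive $Q$,
\begin{equation}\label{leak}
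\min_{W_0}\Ex\,SD(W(\cdot|M),W_0)\le\epsilon-2/n .
\end{equation}
\end{lemma}

\begin{proof}
By continuity, (\ref{leak}) holds for all $Q$. With $\lceil3\log n\rceil$ bits Alice can sample $Y$ within distance $1/n$ of $W(\cdot|M)$, without leaving its support.

Fix $Q$, $A$, $f$ and a length $y$. Use the inner product given by the uniform distribution on $\{0,1\}^y$. Let $g_j(u)$ be $2^y$ times the probability that the padded codeword is $u\in\{0,1\}^y$ and $f(M)=j$. Put $g=\sum_jg_j$ and $A_j(u)=\Pr\{A(u)=j\}$. The code is prefix-free, so (\ref{code}) gives $g\le n^C$. Hence $\sum_j\|g_j\|^2\le\|g\|^2\le n^C$. Also $\sum_j\|A_j\|^2\le1$.

Averaging over the mask is diagonal in the basis of characters. It therefore differs from averaging over a uniform mask by an operator of norm at most $\delta$. So replacing the mask by a uniform one changes $\Pr\{A(X)=f(M),\,Y=y\}$ by at most $\delta\sum_j\|g_j\|\,\|A_j\|\le\delta n^{C/2}$. For $\delta=n^{-3-C/2}$ the sum over $y$ is at most $1/n$.

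With a uniform mask, $X$ is a fresh uniform word of length $Y$. Let $\hat A$ apply $A$ to a uniform word whose length has the distribution $W_0$. Its probability of success differs from that of $A(X)$ by at most $\epsilon$ in total.
\end{proof}

\subsection{Description of the cipher}

Let $q^m\ge3$. Alice will choose between a short length, about $n\log\lambda$, and a long one, about $n\log q$. Words of small empirical entropy must get the short length, to save random bits. Words of large empirical entropy fit only into the long one. But the empirical entropy of a slowly mixing chain is not concentrated, so it cannot decide the choice alone. We also use $\sqrt{n\gamma(\hQ)}$, whose fluctuations are bounded uniformly over all chains. (The square root is the usual variance-stabilising transformation of a count.)

Put $d(Q)=\min_a|Q-\nu_a|$. For a small $\eta>0$ we need three functions with values in $[0,1]$.
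\begin{itemize}
\item The function $\phi(u)=\min\{1,\max\{0,\sqrt u-\eta\}\}$, $u\ge0$.
\item A Lipschitz function $\omega$ on $\cQ$, equal to $0$ where $h\le\log(q/\lambda)$ and to $1$ where $h\ge\frac12\log q$. It exists because $\lambda^2>q$.
\item A smooth function $\chi$ of $d(Q)$, equal to $1$ near $d=0$ and to $0$ for $d\ge\eta$, such that $d(Q)\,|\nabla\chi(Q)|\le\eta$. It exists because $\int_0^\eta du/u=\infty$.
\end{itemize}
Since $h(\nu_a)>\frac12\log q$, for small $\eta$ we have $\omega=1$ on the support of $\chi$. The next lemma is proved in the Appendix.

\begin{lemma}\label{gate}
For $\kappa:\cQ\to[0,1]$ and $T>0$ put $g(Q)=\kappa(Q)\phi(n\gamma(Q)/T)$, and let $D(\kappa,T)$ be the supremum of $\Ex|g(\hQ)-g(Q)|$ over all positive $Q$.

(a) If $\kappa$ is Lipschitz, then $D(\kappa,T)\le C_\kappa/\sqrt T$, where $C_\kappa$ does not depend on $n$ or $T$.

(b) If $\eta$ is small and fixed, $T\to\infty$ and $T=o(n)$, then
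\[
D(\chi,T)\le\big(1/\sqrt{2\pi}+C_1\sqrt\eta+o(1)\big)/\sqrt T ,
\]
where $C_1$ depends only on $q$ and $m$.
\end{lemma}

\noindent{\bf Parameters:} $\eta$, $T>0$ and $\beta\ge1$. With $T'=(1+\eta)^2T$, the two lengths are
\[
L_0=\lceil n\log\lambda+T'\log(C_0n/T')\rceil+\ell_0,\qquad L_1=\lceil n\log q\rceil+\ell_0 .
\]

\noindent{\bf Input:} a word $x\in\Lambda^n$.

\noindent{\bf Step 1.} Find $\hQ_x$, the codeword of $x$, and $N=n\gamma(\hQ_x)$.

\noindent{\bf Step 2.} Choose $Y=L_1$ with probability
\[
G(x)=\chi(\hQ_x)\,\phi\Big(\frac NT\Big)+\big(\omega(\hQ_x)-\chi(\hQ_x)\big)\,\phi\Big(\frac N{\beta T}\Big),
\]
and $Y=L_0$ otherwise.

\noindent{\bf Step 3.} Fill the codeword with random bits up to length $Y$ and add the mask.

\noindent{\bf Output:} the resulting word of length $Y$.

\medskip
Bob removes the mask and reads the codeword at the beginning of the result.

\begin{theorem}\label{up}
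Let $q^m\ge3$. For large $n$ there are $\epsilon$-secure ciphers with $k=O(\log n)$ and

(i) $k+r\le n\log\lambda+O(\log n)$, if $\epsilon>0$ is fixed;

(ii) $k+r\le n\log\lambda+(1+o(1))\log(n\epsilon^2)/(2\pi\epsilon^2)$, if $\epsilon\to0$ and $n\epsilon^2\to\infty$.
\end{theorem}

\begin{proof}
We begin with (ii). Fix a small $\eta$. Choose $\beta$ so that $C_{\omega-\chi}/\sqrt\beta\le\sqrt\eta$, and put
\[
T=\big(1/\sqrt{2\pi}+(C_1+2)\sqrt\eta\big)^2/\epsilon^2 .
\]
Then $T\to\infty$ and $T=o(n)$.

First we check that Step 2 is a length rule. We always have $\ell(x)\le L_1$, so we must show that $G(x)<1$ implies $\ell(x)\le L_0$. This is clear if $h(\hQ_x)\le\log\lambda$. Otherwise $\omega(\hQ_x)=1$, and $G(x)<1$ forces $N<\beta T'=o(n)$. By the first claim of Lemma \ref{ent} and compactness, $d(\hQ_x)\to0$ uniformly over such words. For large $n$ this gives $\chi(\hQ_x)=1$, and now $G(x)<1$ forces $N<T'$. The function $u\log(C_0/u)$ increases on $(0,1]$, so the second claim of Lemma \ref{ent} gives $\ell(x)\le L_0$.

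For this rule, the left side of (\ref{leak}) is at most $\min_p\Ex|G(M)-p|$. By Lemma \ref{gate}, this does not exceed
\[
D(\chi,T)+D(\omega-\chi,\beta T)\le\big(1/\sqrt{2\pi}+(C_1+1)\sqrt\eta+o(1)\big)/\sqrt T\le\epsilon-2/n
\]
for large $n$. So the cipher is $\epsilon$-secure by Lemma \ref{rule}.

If $Y=L_0$, the padding has at most $L_0$ bits. If $Y=L_1$, then $\omega(\hQ_x)>0$. Hence $h(\hQ_x)>\log(q/\lambda)$, and the padding has at most $n\log\lambda+1$ bits. Therefore
\begin{equation}\label{total}
k+r\le n\log\lambda+T'\log(C_0n/T')+O(\log n).
\end{equation}
Here $\log(C_0n/T')\sim\log(n\epsilon^2)$. Also $\log n=o(\epsilon^{-2}\log(n\epsilon^2))$, as one sees by considering $\epsilon^{-2}\le\sqrt n$ and $\epsilon^{-2}>\sqrt n$ separately. The bound on $k$ does not depend on $\eta$, so we obtain (ii) by letting $\eta$ tend to $0$ slowly enough.

For (i), replace $\chi$ by $0$ and take $\beta=1$, $T=(2C_\omega/\epsilon)^2$. Then $G(x)<1$ and $h(\hQ_x)>\log\lambda$ imply $N<T'$ directly. Security follows from Lemma \ref{gate}(a), and (\ref{total}) holds with a constant $T'$.
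\end{proof}

\section{Lower bounds}

Under a fixed key, a set $\cS$ of ciphertexts is decrypted to at most $|\cS|$ messages. Hence, for any distribution $\mu$ of $M$ and any $p>0$,
\begin{equation}\label{count}
\Pr\{X\in\cS\}\le\Pr\{\mu(M)>p\}+p\,|\cS| .
\end{equation}

\begin{theorem}\label{low}
Let $q^m\ge3$. Every $\epsilon$-secure cipher with $\epsilon<1/2$ satisfies
\[
k+r\ge n\log\lambda+\log(1-2\epsilon)-C .
\]
If $\epsilon\to0$ and $n\epsilon^2\to\infty$, then
\[
k+r\ge n\log\lambda+(1-o(1))\,\frac{\log(n\epsilon^2)}{2\pi\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Let $\cS$ be the set of all ciphertexts of $a^n$. Then $|\cS|\le2^{k+r}$ and $\alpha(a^n)=1$. Each matrix $P_t$ of Section \ref{forb}, including $P_0$, has a unique stationary $Q_t$. So $Q_t$ is smooth in $t$, and $Q_0=\nu_a$. Put $t=\theta^2$ and $\mu_\theta=\mu_{Q_t}$.

The equal mixture of $\mu_0$ and the point mass at $a^n$ has the form $\mu_Q$, because the two chains have no common context. Lemma \ref{mad} for this mixture gives $\frac12|1-p|+\frac12|\Ex_0\alpha-p|\le\epsilon$. Thus
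\begin{equation}\label{glue}
{\Pr}_0\{X\in\cS\}\ge1-2\epsilon .
\end{equation}
Since $\mu_0(x)\le C\lambda^{-n}$ for all $x$, the first claim follows from (\ref{count}).

For the second claim fix $0<\eta<1$. Put $\sigma=\sum_{s\in S_0}\nu_a(s)$ and $T=1/(2\pi\epsilon^2)$, and define $\theta_1$ and $\theta_0$ by
\[
n\sigma\theta_1^2=(1-\eta)^2T,\qquad\theta_0=\sqrt\epsilon\,\theta_1 .
\]
Then $\theta_1\to0$, and $\theta_0\sqrt n$ has order $\epsilon^{-1/2}\to\infty$.

Consider $Z_\theta$ for $0<\theta\le\theta_1$. The initial context contributes a term of bounded $L^2$ norm, because $|\partial_\theta Q_t(s)|\le C\theta$ and $Q_t(s)\ge\theta^2/C$. The transitions contribute martingale differences. These equal $2/\theta$ at an entrance, $-2\theta/(1-\theta^2)$ at any other edge beginning in $S_0$, and $0$ elsewhere. Their conditional variance is $4/(1-\theta^2)$ at the contexts of $S_0$ and $0$ at the others.

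In particular, $\|Z_\theta\|_2\le C\sqrt n$. By Lemma \ref{path}(a), the ciphertexts for $0$ and $\theta_0$ are at distance $O(\sqrt\epsilon)$.

For $\theta_0\le\theta\le\theta_1$ the differences are $o(\sqrt n)$, and the frequency of $S_0$ tends to $\sigma$ in probability. By the martingale central limit theorem, Lemma \ref{path}(b) applies with $w=2\sqrt{n\sigma}$. Since $\sqrt{\pi/2}\,\epsilon w\theta_1=1-\eta$, the ciphertexts for $\theta_0$ and $\theta_1$ are at distance at most $1-\eta+o(1)$. Together with (\ref{glue}), this gives
\[
{\Pr}_{\theta_1}\{X\in\cS\}\ge\eta-o(1).
\]

Now let $t=\theta_1^2$, and let $j(x)$ be the number of entrances in $x$. There are at most $j(x)+1$ exits, so (\ref{pt}) gives $\mu_{\theta_1}(x)\le C\lambda^{-n}(Ct)^{j(x)}$. By (\ref{mart}) and the law of large numbers, $j(M)/(n\sigma t)\to1$ in probability. So $j(M)\ge(1-\eta)^3T$ with probability tending to one. As $Ct<1$ for large $n$, inequality (\ref{count}) yields
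\[
\eta-o(1)\le2^{k+r}\,C\lambda^{-n}(Ct)^{(1-\eta)^3T}.
\]
Finally, $\log(1/(Ct))\sim\log(n\epsilon^2)$, and $\eta$ is arbitrary.
\end{proof}

Theorems \ref{up} and \ref{low} prove (\ref{main}). The next theorem shows that for very small leakage the amount of padding in \cite{r1} cannot be reduced, except at the expense of the key.

\begin{theorem}\label{tiny}
For all $q\ge2$, $m\ge0$ and $\epsilon\le1/(30\sqrt n)$,
\[
n\log q-1\le B_n(\epsilon)\le\lceil n\log q\rceil .
\]
\end{theorem}

\begin{proof}
The one-time pad gives the upper bound. Let $\mu_\theta$ be the memoryless source in which $a$ has probability $\cos^2\theta$ and the other letters are equiprobable. It emits $a^n$ for $\theta=0$, and it is uniform for some $\theta_1<\pi/2$. We have $\|Z_\theta\|_2=2\sqrt n$. By Lemma \ref{path}(a), the two ciphertexts are at distance at most $2\epsilon(\pi\sqrt n+4)<1/2$. For the set $\cS$ of ciphertexts of $a^n$, inequality (\ref{count}) gives $1/2\le2^{k+r}q^{-n}$.
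\end{proof}

\section{Memoryless sources and binary chains of memory one}

It remains to consider $q^m\le2$. For a positive $Q$ put $h=h(Q)$, and let $h_s$ be the entropy of $P(\cdot|s)$. Let $u$ be a function on contexts solving the Poisson equation $u(s)-(Pu)(s)=h_s-h$. For an edge $e$ from $s$ to $s'$ put
\[
\psi(e)=-\log P(e)-h+u(s')-u(s).
\]
Along the chain, the values of $\psi$ are martingale differences. So the varentropy rate $V(Q)=\lim_n n^{-1}\mathrm{Var}(\log\mu_Q(M))$ equals $\sum_eQ(e)\psi(e)^2$. Let $V^*$ be its supremum over all positive $Q$.

\begin{theorem}\label{small}
Let $m=0$, or let $q=2$ and $m=1$. Then $0<V^*<\infty$. If $\epsilon\to0$ and $n\epsilon^2\to\infty$, then
\[
B_n(\epsilon)=(1+o(1))\,\frac1\epsilon\sqrt{\frac{2nV^*}\pi},
\]
and this value is attained with a key of $O(\log n)$ bits.
\end{theorem}

\begin{proof}
A positive nonuniform memoryless source has $V>0$, so $V^*>0$. Let $\Sigma$ be the sum of $-\log P(e)$ over the $n-m$ transitions of $M$. The variable $\ell(M)+\log\mu_Q(M)$ is at most $C\log n$ by (\ref{code}), and its mean is nonnegative by Kraft's inequality. The variable $-\log\mu_Q(M)-\Sigma$ is nonnegative, with mean at most $m\log q$. Hence $\Ex|\ell(M)-\Sigma|\le C\log n$. We claim that, uniformly over positive $Q$,
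\begin{equation}\label{unif}
\Ex|\Sigma-nh|\le\sqrt{2nV^*/\pi}+o(\sqrt n).
\end{equation}

Consider first $q=2$, $m=1$, and put $\gamma=\gamma(Q)\le1/2$. The edges $01$ and $10$ have $Q(e)=\gamma$ and $P(e)\ge\gamma$. For the loops, use the inequality $p|\log p|^i\le C(1-p)$. We obtain
\[
\sum_eQ(e)|\log P(e)|^i\le C\gamma\log^i(1/\gamma),\qquad i=1,2 .
\]
If $n\gamma<1$, then $\Ex|\Sigma-nh|\le2nh=O(\log n)$. If $n\gamma\ge1$, write $\Sigma$ as a martingale plus $\sum_sN_sh_s$, where $N_s$ is the number of transitions beginning in $s$. The case $i=2$ bounds the martingale. The case $i=1$ and inequality (\ref{ctx}) of the Appendix bound the deviation of the sum. Together they give
\[
\|\Sigma-nh\|_2\le C\sqrt{n\gamma}\,\log(1/\gamma).
\]
This shows that $V^*<\infty$, which is obvious for $m=0$. It also proves (\ref{unif}) along every sequence of chains with $\gamma\to0$.

Along any other sequence, and always for $m=0$, we may pass to a subsequence on which the matrices converge to a matrix that is irreducible on contexts. The solutions $u$, normalised at one context, then converge. So do the conditional variances of $\psi$, and its fourth moments are bounded. By the martingale central limit theorem, $(\Sigma-nh)/\sqrt n$ tends to a centred normal law with variance at most $V^*$. Its second moments are bounded, so (\ref{unif}) follows.

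For the upper bound we use uniform padding, as in \cite{tv}. Let $Y-\ell(x)$ be uniform on $\{0,\dots,L-1\}$, and let $W_0$ be uniform on $\lfloor nh\rfloor+\{0,\dots,L-1\}$. Then $SD(W(\cdot|x),W_0)\le(|\ell(x)-nh|+1)/L$. By (\ref{unif}), condition (\ref{leak}) holds for some $L=(1+o(1))\epsilon^{-1}\sqrt{2nV^*/\pi}$. Lemma \ref{rule} gives the cipher.

For the lower bound fix $0<\eta<1$ and a positive $Q$ with $V=V(Q)>0$. For small $\theta$, let $\mu_\theta$ be the chain with transition probabilities $P(e)(1+\theta\psi(e)/\sqrt V)$, and let $h(\theta)$ be its entropy rate. Denote derivatives at $\theta=0$ by dots. The rows of $\dot P$ sum to zero, $\dot Q$ is a balanced flow of total mass zero, and $\psi$ has zero conditional means. Therefore
\[
\dot h=-\sum_e\dot Q(e)\log P(e)=\sum_e\dot Q(e)\psi(e)=\sum_{s,b}Q(s)\dot P(b|s)\psi(sb)=\sqrt V .
\]
Put $\theta_1=(1-\eta)\epsilon^{-1}\sqrt{2/(\pi n)}$, which tends to $0$. On $[0,\theta_1]$, the variable $Z_\theta$ is a bounded initial term plus martingale differences of the form $\psi/\sqrt V+o(1)$. So Lemma \ref{path}(b) applies with $w=\sqrt n$, and the ciphertexts for $0$ and $\theta_1$ are at distance at most $1-\eta+o(1)$.

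Let $b_n=\sqrt{n/\epsilon}$. By Chebyshev's inequality, $|\log\mu_\theta(M)+nh(\theta)|\le b_n$ with probability tending to one, both for $\theta=0$ and for $\theta=\theta_1$. Let $\cS$ consist of all ciphertexts of the words with $\mu_0(x)\ge2^{-nh(0)-b_n}$. Then $|\cS|\le2^{k+r+nh(0)+b_n}$ and $\Pr_{\theta_1}\{X\in\cS\}\ge\eta-o(1)$. Now (\ref{count}) gives
\[
k+r\ge n(h(\theta_1)-h(0))-2b_n-O(1)=(1-\eta-o(1))\,\epsilon^{-1}\sqrt{2nV/\pi}.
\]
It remains to let $\eta\to0$ and $V\to V^*$.
\end{proof}

\section{Appendix}

\subsection{Frequencies in a chain with a bottleneck}

Let $m\ge1$. For a positive $Q$ write $\gamma=\gamma(Q)$ and $N=n\gamma(\hQ)$. Let $N_s$ be the number of the $n-m$ transitions of $M$ that begin in $s$.

\begin{lemma}\label{freq}
If $n\gamma\ge1$, then for all contexts $s$ and edges $e$
\begin{align}
\|N_s/Q(s)-n\|_2&\le Cn/\sqrt{n\gamma},\label{ctx}\\
\|\hQ(e)-Q(e)\|_2&\le C(Q(e)+\gamma)/\sqrt{n\gamma},\label{edge}\\
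\|N-n\gamma\|_2&\le C\sqrt{n\gamma}.\label{neck}
\end{align}
If also $q^m\ge3$ and $|Q-\nu_a|\le\eta_0$, with $\eta_0$ small enough, then
\begin{equation}\label{loc}
\|\hQ-Q\|_2\le C\,|Q-\nu_a|/\sqrt{n\gamma}+C/\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
By Kac's formula, the mean time between two passages of an edge $e$ is $1/Q(e)$. This bounds the mean time needed to get from the end of $e$ to its beginning. Every nonempty proper set of contexts is left by an edge with $Q(e)\ge\gamma q^{-m-1}$, so these edges form a strongly connected graph. Hence all mean hitting times are at most $H=q^{2m+1}/\gamma$.

Let $u$ be the mean hitting time of $s$, as a function of the starting context. Then $0\le u\le H$ and $u-Pu=1-1_s/Q(s)$. Summing over the successive contexts $s_0,s_1,\dots$ of $M$, we get
\[
n-m-\frac{N_s}{Q(s)}=u(s_0)-u(s_{n-m})+\sum_{i=1}^{n-m}\big(u(s_i)-(Pu)(s_{i-1})\big).
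\]
The summands are martingale differences. By stationarity, each has variance $\Ex[(u-Pu)(u+Pu)]\le2H$. So the right side has norm at most $H+\sqrt{2nH}$, which proves (\ref{ctx}).

Inequality (\ref{edge}) follows from (\ref{ctx}) and (\ref{mart}), since $\sqrt{Q(e)\gamma}\le Q(e)+\gamma$ and $1/n\le\gamma/\sqrt{n\gamma}$.

The outflow of each set in the definition of $\gamma$ is at least $\gamma$. So by (\ref{edge}), the relative error of its empirical value has norm at most $C/\sqrt{n\gamma}$. The relative error of the minimum is at most the largest of these finitely many relative errors. This proves (\ref{neck}).

For (\ref{loc}), consider the following linear map on the space spanned by differences of elements of $\cQ$. For a vector $y$ it records $y(e)$ for the edges that begin or end at $z=a^m$, and $y(sb)-P(b|s)y(s)$ for the other edges. For Parry's transition probabilities this map is injective, because an element of its kernel is a multiple of $\nu_a$ of total mass zero. If $Q$ is close to $\nu_a$, then the rows of $P$ at $s\ne z$ are close to Parry's, so the map has a uniformly bounded left inverse.

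Apply this to $y=\hQ-Q$. The coordinates of the first kind are bounded by (\ref{edge}), where now $Q(e)+\gamma\le C|Q-\nu_a|$. Those of the second kind are bounded by (\ref{mart}). This gives (\ref{loc}).
\end{proof}

\subsection{Proof of Lemma \ref{gate}}

Put $\Delta\phi=\phi(N/T)-\phi(n\gamma/T)$ and $\xi=(N-n\gamma)/\sqrt{n\gamma}$. We have $\phi(u)\le\sqrt u$, $\Ex N\le n\gamma+m$, and
\begin{equation}\label{dphi}
\sqrt T\,|\Delta\phi|\le|\sqrt N-\sqrt{n\gamma}|=\frac{|\xi|}{1+\sqrt{N/(n\gamma)}} .
\end{equation}

(a) If $n\gamma<1$, then both $g(Q)$ and $\Ex g(\hQ)$ are at most $\sqrt{(m+1)/T}$. If $n\gamma\ge1$, use
\[
|g(\hQ)-g(Q)|\le|\Delta\phi|+\sqrt{n\gamma/T}\;|\kappa(\hQ)-\kappa(Q)|
\]
together with (\ref{edge}), (\ref{neck}) and (\ref{dphi}).

(b) It suffices to prove the bound along an arbitrary sequence of positive $Q=Q_n$. Passing to a subsequence, we may assume that $n\gamma$ is bounded or tends to infinity. Below, $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, but $C$ does not. We take $\eta<\eta_0/2$.

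If $n\gamma$ is bounded, then $g(Q)=0$ for large $n$, and $\Ex g(\hQ)\le\Pr\{N>\eta^2T\}=O(1/T)$. This is $o(T^{-1/2})$.

Let $n\gamma\to\infty$. With $\Delta\chi=\chi(\hQ)-\chi(Q)$ we have
\begin{equation}\label{three}
g(\hQ)-g(Q)=\chi(Q)\,\Delta\phi+\phi(n\gamma/T)\,\Delta\chi+\Delta\chi\,\Delta\phi .
\end{equation}
By Lemma \ref{freq}, $\|\Delta\phi\|_2\le C/\sqrt T$ and $\|\Delta\chi\|_2\to0$. So the third term has mean absolute value $o(T^{-1/2})$.

For the second term, note that $\nabla\chi(Q)=0$ unless $d(Q)<\eta$. Taylor's formula, (\ref{edge}), (\ref{loc}) and the bound $d\,|\nabla\chi|\le\eta$ give
\[
\Ex|\Delta\chi|\le|\nabla\chi(Q)|\,\Ex|\hQ-Q|+O\Big(\frac1{n\gamma}\Big)\le\frac{C\eta}{\sqrt{n\gamma}}+O\Big(\frac1{\sqrt n}+\frac1{n\gamma}\Big).
\]
Since $\phi(n\gamma/T)\le\min\{1,\sqrt{n\gamma/T}\}$ and $T=o(n)$, this term contributes at most $(C\eta+o(1))/\sqrt T$.

The first term vanishes unless $|Q-\nu_a|<\eta$ for some $a$, so assume this. Then $|\hQ-\nu_a|\le\eta_0$ with probability tending to one. The complementary event contributes $o(1)$ to $\Ex|\xi|$, because $\|\xi\|_2\le C$. When $|\hQ-\nu_a|\le\eta_0$, formula (\ref{cut}) gives
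\[
N-n\gamma=n\sum_{s\in S_0}\big(\hQ(sa)-P(a|s)\hQ(s)\big)+n\sum_{s\in S_0}P(a|s)\big(\hQ(s)-Q(s)\big).
\]
For $s\in S_0$ we have $P(a|s)\le C\gamma$, and also $\gamma\le C\eta$. By (\ref{loc}), the second part has norm at most $C\sqrt{n\gamma}\,(\eta+\sqrt\gamma)\le C\sqrt\eta\,\sqrt{n\gamma}$.

Up to $O(1)$, the first part is a martingale with differences bounded by $1$. Its conditional variances sum to $\sum_{s\in S_0}N_sP(a|s)(1-P(a|s))$. For small $\eta$ and large $n$, the mean of this sum lies between $n\gamma/2$ and $n\gamma$. By (\ref{ctx}), the ratio of the sum to its mean tends to $1$ in probability. By the martingale central limit theorem, the first part has mean absolute value at most $(\sqrt{2/\pi}+o(1))\sqrt{n\gamma}$. Hence
\[
\Ex|\xi|\le\sqrt{2/\pi}+C\sqrt\eta+o(1).
\]

Finally, $N/(n\gamma)\to1$ in probability and $\|\xi\|_2\le C$, so (\ref{dphi}) gives
\[
\sqrt T\,\Ex|\Delta\phi|\le\tfrac12\Ex|\xi|+o(1)\le1/\sqrt{2\pi}+C\sqrt\eta+o(1).
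\]
Adding the bounds for the three terms of (\ref{three}) completes the proof. \qed

\end{document}
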